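\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A characterization of the generalized linear models that admit optimal tuning-free ridge estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge estimators in generalized linear models depend on a tuning parameter whose best value is unknown. In this paper, we determine when the data can replace an oracle in choosing it. We treat all regular one-parameter exponential families, with bounded natural parameters and clipped predictions. A data-driven point on the ridge path can match the oracle's Kullback--Leibler risk on every fixed design, with leading constant arbitrarily close to one and a polylogarithmic remainder, if and only if the support $\Y$ of the responses satisfies $\sum_{s\in\Y}1/(1+|s|)=\infty$. This condition holds for Poisson, negative binomial, and gamma regression. It fails for logistic and binomial regression, where we show that a constant factor is both unavoidable and attainable.
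\end{abstract}

\section{Introduction}

The accuracy of a ridge estimator is governed by the weight of its penalty. Huang, Xie and Lederer (2020) asked whether this weight can be dispensed with in generalized linear models with an arbitrary fixed design and possibly more parameters than observations. Building on the trex (Lederer and M\"uller 2015), they proposed the t-ridge, which picks a point on the ridge path without input from the user. Their prediction bound, however, involves a random quantity produced by the estimator itself, and it does not compare the t-ridge with the best point on the path. This leaves a basic question open: can \emph{any} tuning-free ridge estimator be as accurate as the optimally tuned one?

For Gaussian responses with known variance, the answer is yes (Li 1986; Kneip 1994; see also Bellec and Yang 2020). The proofs use that the fit is linear in the data. For other responses, there are efficiency results for information criteria when the dimension grows slowly (Flynn, Hurvich and Simonoff 2013), error bounds for leave-one-out cross-validation under random designs (Rahnama Rad, Zhou and Maleki 2020), and fixed-design risk bounds for theoretically chosen tuning parameters (Paik et al.\ 2025). These results do not give oracle optimality on arbitrary designs, where single observations can have high leverage and the curvature of the likelihood can degenerate.

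In this paper, we show that the answer depends only on the set of values that the response can take. We draw on two earlier lines of research. The first is empirical Bayes theory: Robbins (1956) observed that posterior means can be recovered from the marginal law of Poisson data but not of binomial data, and M\"untz-type conditions are known to imply identifiability of mixtures (see Le et al.\ 2026). The second is the use of small perturbations of the data: Ordentlich (2013) used a randomization step to compete with two arbitrary denoisers on the binary symmetric channel, and Montanari (2008) and Barbier (2019) used weak side information to make posterior distributions concentrate.

We make three main contributions:
\begin{itemize}
\item We characterize the families in which tuning-free ridge estimators can match the oracle on every design (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:char}). There is no condition on the dimension, the leverages, or the range of the tuning parameter.
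\item We show that in all other families, including logistic regression, the oracle can still be matched up to a constant factor (Theorem~\ref{thm:upper}).
\item We establish a selection theorem for arbitrary estimators whose remainder is, up to logarithms, the \emph{square root} of the risk of any half-sample estimator (Theorem~\ref{thm:select}).
\end{itemize}

\section{Methodology}

Let $\nu$ be a $\sigma$-finite Borel measure on $\R$ whose support $\Y$ has at least two points. Define $b(\theta):=\log\int e^{\theta s}\nu(ds)$, and assume that $\Theta:=\{b<\infty\}$ is nonempty and open. The distribution $P_\theta$ has $\nu$-density $p_\theta(s):=e^{\theta s-b(\theta)}$ and mean $b'(\theta)$. A known dispersion parameter can be absorbed by rescaling.

We fix a compact interval $K\subset\Theta$ with nonempty interior. The data are independent responses $y_i\sim P_{\theta_i}$, $i=1,\dots,n$, where $n\ge3$ and $\theta\in K^n$ is unknown. Scalar functions act coordinatewise on vectors, $\mu:=b'(\theta)$, and $\|\cdot\|$ is the Euclidean norm. The Kullback--Leibler loss is
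\[
L(\theta,\eta):=\sum_i\big(b(\eta_i)-b(\theta_i)-b'(\theta_i)(\eta_i-\theta_i)\big).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\nu$, on $K$, on the interval $K_0$ of Section~\ref{sec:glm}, and on any parameter shown as a subscript. For example, $c\|\eta-\theta\|^2\le L(\theta,\eta)\le C\|\eta-\theta\|^2$ for $\theta,\eta\in K^n$.

\begin{condition}[M\"untz condition]\label{cond}
It holds that $\sum_{s\in\Y}1/(1+|s|)=\infty$.
\end{condition}
\noindent Every uncountable support satisfies the condition. We use it through the M\"untz--Sz\'asz theorem away from the origin (Borwein and Erd\'elyi 1995, Chapter~4; Almira 2007, Section~3.4), in the following form. For a set $\mathcal E\subset\R$ and a nondegenerate compact interval, the functions $\theta\mapsto e^{s\theta}$, $s\in\mathcal E$, span a dense subspace of the continuous functions on that interval if and only if $\sum_{s\in\mathcal E}1/(1+|s|)=\infty$.

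We first study calibration without reference to ridge regression. Let $f_1,\dots,f_M:\R^n\to K^n$ be measurable estimators. A \emph{selector} is a possibly randomized measurable map $y\mapsto\hat m\in\{1,\dots,M\}$. Next, let $B$ be a uniformly random subset of $\{1,\dots,n\}$, independent of everything else. A \emph{pilot} is a measurable estimator $t=t(B,y_B)\in K^n$ that sees only the responses in $B$. Its risk is $Q(\theta):=\E_\theta\|t-\theta\|^2$, and we write
\[
\Delta(\theta):=(\log n)^{5/2}\log(nM)\big(1+\sqrt{Q(\theta)}\big).
\]
We find the following (all proofs are in Appendix~\ref{sec:proofs}).

\begin{thm}[Selection among arbitrary estimators]\label{thm:select}
Suppose that Condition~\ref{cond} holds, and let $\epsilon\in(0,1]$. For all $f_1,\dots,f_M$ and every pilot, there is a selector such that
\[
\E_\theta L(\theta,f_{\hat m})\le(1+\epsilon)\,\E_\theta\min_mL(\theta,f_m)+C_\epsilon\Delta(\theta)\qquad\text{for all }\theta\in K^n.
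\]
Without Condition~\ref{cond}, the statement holds with $1+\epsilon$ and $C_\epsilon$ replaced by $C$.
\end{thm}
\noindent The estimators and the selector use the same full sample, and the estimators need not be stable or even continuous. Baraud, Giraud and Huet (2014) also select among arbitrary estimators, for Gaussian data. Their leading constant is larger than one, and their remainder is linear in the complexity of an approximating model. The square root in $\Delta$ is what we need below: a pilot that is worse than the oracle by logarithmic factors adds only a term of lower order.

\section{Applications in generalized linear models}\label{sec:glm}

We now apply Theorem~\ref{thm:select} to the ridge path and show that Condition~\ref{cond} cannot be weakened.

\subsection{Tuning-free ridge estimators}

Let $X\in\R^{n\times p}$ be a design matrix and $\eta^0\in K^n$ a known offset. The usual model has $\eta^0=0$. With the data-fitting function $D(\eta):=\sum_i(b(\eta_i)-y_i\eta_i)$, the ridge estimator is
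\[
\hat\beta_\tau:=\argmin_{\beta\in\R^p}\big\{D(\eta^0+X\beta)+\tau\|\beta\|^2\big\},\qquad\hat\eta_\tau:=\eta^0+X\hat\beta_\tau,
\]
for $\tau\in(0,\infty)$, and $\hat\beta_\infty:=0$. The objective is lower semicontinuous and strongly convex, and its domain is open. Hence the minimizer exists, is continuous in $y$ and $\tau$, and satisfies
\begin{equation}\label{eq:kkt}
X^\top\big(y-b'(\hat\eta_\tau)\big)=2\tau\hat\beta_\tau.
\end{equation}
We write $[\,\cdot\,]$ for coordinatewise clipping to $K$ and predict with $f_\tau:=[\hat\eta_\tau]$. Clipping can only reduce the loss. The oracle risk is
\[
R^*(\theta):=\inf_{\tau\in(0,\infty]}\E_\theta L(\theta,f_\tau).
\]
A \emph{rule} is a possibly randomized measurable map $y\mapsto\hat\tau\in(0,\infty]$, which may depend on $X$ and $\eta^0$. Finally, we fix a nondegenerate compact interval $K_0$ in the interior of $K$. We assume that $\theta\in K_0^n$, but not that $\theta$ has the form $\eta^0+X\beta^*$.

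\begin{thm}[Oracle inequality for tuning-free ridge]\label{thm:upper}
Suppose that Condition~\ref{cond} holds, and let $\epsilon\in(0,1]$. For all $n$, $p$, $X$, and $\eta^0$, there is a rule such that
\begin{equation}\label{eq:oracle}
\E_\theta L(\theta,f_{\hat\tau})\le(1+\epsilon)R^*(\theta)+C_\epsilon(\log n)^9\qquad\text{for all }\theta\in K_0^n.
\end{equation}
Without Condition~\ref{cond}, the statement holds with $1+\epsilon$ and $C_\epsilon$ replaced by $C$.
\end{thm}
\noindent The loss is not divided by $n$, so $R^*$ can be of order $n$. Since $X$ is arbitrary, the theorem also covers kernel ridge estimators.

\begin{thm}[Impossibility without the M\"untz condition]\label{thm:lower}
Suppose that Condition~\ref{cond} fails. Then there is $a\in K_0$ with the following property. For all large $n$, the design $X=I_n$, and the offset $\eta^0=(a,\dots,a)$, every rule satisfies
\[
\sup_{\theta\in K_0^n}\big\{\E_\theta L(\theta,f_{\hat\tau})-R^*(\theta)\big\}\ge cn.
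\]
For Bernoulli responses, $a$ can be any interior point of $K_0$.
\end{thm}
\noindent The model in this theorem is correctly specified. The choice $a=0$ gives ordinary logistic ridge regression. The bound applies to cross-validation and to every other way of picking a point on the path.

\begin{cor}[Characterization]\label{cor:char}
The following statements are equivalent:
\begin{enumerate}
\item Condition~\ref{cond} holds.
\item For every $\epsilon\in(0,1]$, there is $C_\epsilon$ such that every design and offset admit a rule that satisfies~\eqref{eq:oracle}.
\item There are rules with $\E_\theta L(\theta,f_{\hat\tau})\le R^*(\theta)+o(n)$ uniformly in $p$, $X$, $\eta^0$, and $\theta\in K_0^n$.
\end{enumerate}
\end{cor}
\noindent Table~\ref{tab} lists examples. Its last two rows show that the distinction is not between finite and infinite supports.

\begin{table}[ht]
\centering
\caption{Response distributions, with the canonical link.}\label{tab}
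\begin{tabular}{lcc}
\toprule
distribution & support & oracle can be matched\\
\midrule
Gaussian, known variance & $\R$ & yes\\
gamma, known shape & $[0,\infty)$ & yes\\
Poisson; negative binomial, known size & $\{0,1,2,\dots\}$ & yes\\
Bernoulli; binomial & finite & no\\
Poisson conditioned to be a prime & $\{2,3,5,\dots\}$ & yes\\
Poisson conditioned to be a square & $\{0,1,4,\dots\}$ & no\\
\bottomrule
\end{tabular}
\end{table}

The inputs $\epsilon$, $K_0$, and $K$ can be removed. Take $\epsilon_j=1/j$ and intervals $K_{0,j}$, $K_j$ that increase to $\Theta$. Let $j=j(n)\to\infty$ so slowly that the constant in~\eqref{eq:oracle} is eventually at most $\log n$. Under Condition~\ref{cond}, this gives a single sequence of estimators with
\[
\E_\theta L(\theta,f_{\hat\tau})\le(1+o(1))\inf_\tau\E_\theta L(\theta,\hat\eta_\tau)+(\log n)^{10}
\]
for large $n$, uniformly over designs and over $\theta,\eta^0$ with entries in any fixed compact subset of $\Theta$.

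\subsection{Further theoretical insights}

Theorem~\ref{thm:upper} rests on two properties of the ridge path that hold in every family. The first is that the path is effectively finite, however ill-conditioned $X$ is.

\begin{lemma}[Discretization of the path]\label{lem:path}
There are measurable functions $\tau_1(y),\dots,\tau_{n^2}(y)$ such that for all $\epsilon\in(0,1]$ and $\theta\in K^n$,
\[
\E_\theta\min_mL(\theta,f_{\tau_m})\le(1+\epsilon)R^*(\theta)+C/\epsilon.
\]
\end{lemma}

The second is that half of the sample suffices wherever ridge is accurate. The pilot in the next lemma is a penalized likelihood estimator over a finite set built from $X$, not a ridge estimator.

\begin{lemma}[A pilot for the ridge oracle]\label{lem:pilot}
There is a pilot with $Q(\theta)\le C(1+R^*(\theta))(\log n)^2$ for all $\theta\in K_0^n$.
\end{lemma}

Theorem~\ref{thm:upper} also yields the type of bound that motivated the t-ridge. Suppose that $\theta=\eta^0+X\beta^*$, and let $s^*:=X^\top(y-\mu)$ be the score at $\beta^*$. Comparing the ridge objective at $\hat\beta_\tau$ and at $\beta^*$ gives
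\[
L(\theta,\hat\eta_\tau)\le\frac{\|s^*\|^2}{4\tau}-\langle s^*,\beta^*\rangle+\tau\|\beta^*\|^2,
\]
so that $R^*(\theta)\le(\E\|s^*\|^2)^{1/2}\|\beta^*\|$. In every family, a tuning-free estimator therefore attains this bound up to a constant factor and the remainder. Theorem~3.1 of Huang, Xie and Lederer (2020) attains the analogous bound with a tuning parameter that depends on $\|s^*\|$.

\section{Algorithm}\label{sec:alg}

We now describe the validation scheme behind Theorem~\ref{thm:select}. It hides a few responses and replaces them with \emph{decoys} drawn from the pilot. So few are replaced that the law of the data hardly changes, and hence no estimator can become much less accurate. The better the pilot, the more responses can be hidden. Masking responses is familiar from image denoising (Krull, Buchholz and Jug 2019), and data thinning (Neufeld et al.\ 2024) also creates validation data within a fixed design.

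The hidden responses are informative about the following functions of $\theta$. Let $Z\subset J$ be compact intervals with $\nu(J)>0$, and let $\psi:J\times Z\to\R$ be bounded and measurable. We call
\[
\varphi(\theta,z):=\one\{z\in Z\}\int_J\psi(s,z)\,e^{\theta(s-z)}\,\nu(ds)
\]
a \emph{target}. For Poisson data, $\psi(s,z)=(z+1)!\,\one\{s=z+1\}$ gives $\varphi(\theta,z)=e^\theta$ on $Z\cap\Y$. This is the identity behind the formulas of Robbins (1956) and Hudson (1978). Condition~\ref{cond} provides an approximate version of it.

\begin{lemma}[Existence of targets]\label{lem:target}
Let $Z$ be a compact interval.
\begin{enumerate}
\item There is a target with $\partial_\theta\varphi\ge1$ on $K\times Z$.
\item Under Condition~\ref{cond}, for every $\alpha>0$ there is a target with $|\partial_\theta\varphi(\theta,z)-b''(\theta)|\le\alpha$ on $K\times Z$.
\end{enumerate}
\end{lemma}

The scheme takes a target, a vector $t$ with entries in $K$, a rate $\delta$, a number $\lambda>0$, and vector-valued candidate functions $g_m$ with weights $x_m$. It proceeds in three steps:
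\begin{itemize}\setlength{\itemindent}{1.5em}
\item[\emph{Step 1:}] Independently for each $i$ with $y_i\in J$, put $i$ into the hidden set $S$ with probability $\delta$. For $i\in S$, draw $z_i$ from the $\nu$-density $q_i:=p_{t_i}\one_J/P_{t_i}(J)$. For $i\notin S$, set $z_i:=y_i$.
\item[\emph{Step 2:}] Set $\xi_i:=\psi(y_i,z_i)/(\delta q_i(z_i))$ if $i\in S$ and $z_i\in Z$, and $\xi_i:=0$ otherwise.
\item[\emph{Step 3:}] Choose $\hat m\in\argmin_m\{\|g_m(z)-\xi\|^2+\lambda x_m\}$.
\end{itemize}

We use the scheme to show that an oracle's advice is worth little under any prior. Let $\omega$ be a random variable with finitely many values, and let $\theta\in K^k$, $k\le n$, be a function of $\omega$. Given $\omega$, let $y_i\sim P_{\theta_i}$ be independent. The advice is a measurable function $W=w(\omega,y)\in\{1,\dots,M\}$. Write $\Phi=\Phi(\theta,y):=(\varphi(\theta_i,y_i))_{i\le k}$. For a bounded random vector $V$, define $\mmse(V\mid U):=\E\|V-\E[V\mid U]\|^2$ and
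\[
\gain(V):=\mmse(V\mid y)-\mmse(V\mid y,W)=\E\big\|\E[V\mid y,W]-\E[V\mid y]\big\|^2.
\]

\begin{lemma}[Value of advice at a known radius]\label{lem:decoy}
Let $t\in K^k$ be deterministic, and suppose that $\|\theta-t\|\le r$ almost surely, where $r\ge1$. Let $\gamma\in(0,1/4]$, $0\le x_m\le\bar x$, and $\sum_me^{-x_m}\le1$. Then
\[
\gain(\Phi)\le9\gamma\mmse(\Phi\mid y)+C_\varphi\frac{r\sqrt{\log n}}{\gamma^2}\Big(\E x_W+\frac{\bar x}{n^3}\Big)+C_\varphi\big(1+\E\|\theta-t\|\big).
\]
\end{lemma}
\noindent The radius of a pilot is unknown. We remove it by treating the radius itself as advice, which is revealed one scale at a time.

\begin{lemma}[Value of advice]\label{lem:advice}
Let $k=n$ and $\omega=\theta$. For every pilot and every $\alpha\in(0,1]$,
\[
\gain(\Phi)\le\alpha\mmse(\Phi\mid y)+C_\varphi\,\alpha^{-2}\,\E\Delta(\theta).
\]
\end{lemma}
\noindent The decoys serve only to prove these lemmas. The selector of Theorem~\ref{thm:select} then comes from a minimax argument, and it evaluates the estimators on the original data.

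\section{Discussion}

We have shown that a condition on the support of the responses decides whether ridge estimators can be made tuning-free without asymptotic loss. The obstruction in logistic regression is that two priors can generate the same data while favoring different tuning parameters. Under the M\"untz condition, no design creates an obstruction of this or any other kind beyond the remainder in~\eqref{eq:oracle}.

The results have three limitations. The positive theorems establish existence, and we do not show that the rules can be computed efficiently. We have not tried to optimize the power of $\log n$. Finally, we assume a known dispersion and bounded natural parameters.

Only Lemmas~\ref{lem:path} and~\ref{lem:pilot} in the proof of the upper bound are specific to ridge regression. Theorem~\ref{thm:select} thus reduces the calibration of other regularizers to a discretization of their paths and the construction of a crude pilot.

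\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Almira, J.~M. (2007). M\"untz type theorems I. \emph{Surv. Approx. Theory} 3.

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50.

Barbier, J. (2019). Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

Bellec, P.~C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{Proc. ICML}.

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Flynn, C.~J., Hurvich, C.~M. and Simonoff, J.~S. (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. arXiv:1302.2068.

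Huang, S.-T., Xie, F. and Lederer, J. (2020). Tuning-free ridge estimators for high-dimensional generalized linear models. arXiv:2002.11916.

Hudson, H.~M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22.

Krull, A., Buchholz, T.-O. and Jug, F. (2019). Noise2Void: learning denoising from single noisy images. \emph{Proc. CVPR}.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Lederer, J. and M\"uller, C. (2015). Don't fall for tuning parameters: tuning-free variable selection in high dimensions with the TREX. \emph{Proc. AAAI}.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.} 14.

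Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Neufeld, A., Dharamshi, A., Gao, L.~L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25.

Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. \emph{Proc. IEEE ISIT}.

Paik, S., Zhou, K., Telgarsky, M. and Tibshirani, R.~J. (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

Rahnama Rad, K., Zhou, W. and Maleki, A. (2020). Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1.
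\par}

\appendix
\section{Proofs}\label{sec:proofs}

We first derive the theorems from the lemmas and then prove the lemmas. One standard maximal inequality is used twice. Let $\zeta_i$ be independent with $\E e^{a\zeta_i}\le e^{\kappa a^2}$ for $|a|\le a_0$. Let $v_m$ be finitely many deterministic vectors with $\|v_m\|_\infty\le a_0\lambda$, and let $\sum_me^{-x_m}\le1$. Then
\begin{equation}\label{eq:max}
\E\max_m\Big\{\langle\zeta,v_m\rangle-\frac\kappa\lambda\|v_m\|^2-\lambda x_m\Big\}\le0.
\end{equation}
Indeed, if $U_m$ is the term in braces, then $\E e^{U_m/\lambda}\le e^{-x_m}$, and Jensen's inequality gives $\E\max_mU_m\le\lambda\log\sum_m\E e^{U_m/\lambda}\le0$.

\subsection{Proof of Theorem~\ref{thm:select}}

\begin{proof}
In Steps 1--3, $\theta$ is drawn from a finitely supported prior on $K^n$. Let $W$ be the first minimizer of $m\mapsto L(\theta,f_m(y))$. With $y_{-i}$ the data without the $i$th response, define
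\[
R:=\E L(\theta,f_W),\quad\bar\Delta:=\E\Delta(\theta),\quad a_i:=\E[\theta_i\mid y_{-i}],\quad\Lambda:=\E\|\theta-a\|^2.
\]

\emph{Step 1: The Bayes selector.} Let $\bar\mu:=\E[\mu\mid y]$, and let $\hat m$ minimize $\sum_ib(f_{m,i})-\langle\bar\mu,f_m\rangle$. Comparing this criterion at $\hat m$ and at $W$ gives
\[
\E L(\theta,f_{\hat m})-R\le\E\langle\mu-\bar\mu,f_W\rangle=\E\big\langle\E[\mu\mid y,W]-\bar\mu,\;f_W-a\big\rangle,
\]
because $f_W$ is a function of $(y,W)$ and $a$ is a function of $y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:regret}
\E L(\theta,f_{\hat m})-R\le C\sqrt{\gain(\mu)\,(R+\Lambda)}.
\end{equation}

\emph{Step 2: A constant factor.} Fix a compact interval $Z_0$ with $\nu(Z_0)>0$. Let $\varphi^0$ be the target from part~1 of Lemma~\ref{lem:target}, with vector $\Phi^0$, and let $h_i(y):=\E[\Phi^0_i\mid y]$. Since $p_\theta(s)\ge c$ on $K\times Z_0$,
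\begin{align*}
\E\big(\Phi_i^0-h_i(y)\big)^2&\ge c\int_{Z_0}\E\big(\varphi^0(\theta_i,s)-h_i(s,y_{-i})\big)^2\,\nu(ds)\\
&\ge c\int_{Z_0}\E\Var\big(\varphi^0(\theta_i,s)\mid y_{-i}\big)\,\nu(ds)\;\ge\;c\,\E(\theta_i-a_i)^2.
\end{align*}
The last step uses $\partial_\theta\varphi^0\ge1$ and the formula $\Var U=\E(U-U')^2/2$ for an independent copy $U'$. Thus $\Lambda\le C\mmse(\Phi^0\mid y)$. Lemma~\ref{lem:advice} with $\alpha=1/2$ gives
\[
\mmse(\Phi^0\mid y)\le2\mmse(\Phi^0\mid y,W)+C\bar\Delta.
\]
Estimating $\Phi_i^0$ by $\varphi^0(f_{W,i},y_i)$ shows that $\mmse(\Phi^0\mid y,W)\le CR$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda\le C(R+\bar\Delta).
\end{equation}
Since $\gain(\mu)\le\mmse(\mu\mid y)\le C\Lambda$, inequality~\eqref{eq:regret} yields $\E L(\theta,f_{\hat m})\le C(R+\bar\Delta)$ in every family.

\emph{Step 3: The factor $1+\epsilon$.} Assume Condition~\ref{cond}, and let $\alpha\in(0,1]$. Choose $Z$ such that $P_\vartheta(Z^c)\le\alpha^2$ for all $\vartheta\in K$, and let $\varphi$ be the target from part~2 of Lemma~\ref{lem:target}. The function $b'-\varphi(\cdot,z)$ is $\alpha$-Lipschitz on $K$ if $z\in Z$ and $C$-Lipschitz otherwise. Moreover, $y_i$ and $a_i$ are independent given $\theta$. Plugging in $a_i$ for $\theta_i$ therefore gives
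\[
\mmse(\mu-\Phi\mid y)\le\sum_i\E\big[(\alpha^2+C\one\{y_i\notin Z\})(\theta_i-a_i)^2\big]\le C\alpha^2\Lambda.
\]
Similarly, $\mmse(\Phi\mid y)\le C\Lambda$, where $C$ does not depend on $\alpha$. Lemma~\ref{lem:advice}, with $\alpha^2$ in place of $\alpha$, now yields
\[
\gain(\mu)\le2\gain(\Phi)+2\mmse(\mu-\Phi\mid y)\le C\alpha^2\Lambda+C_\alpha\bar\Delta.
\]
We insert this bound and~\eqref{eq:Lambda} into~\eqref{eq:regret} and use $\sqrt{uv}\le u/\alpha+\alpha v$. The result is
\[
\E L(\theta,f_{\hat m})\le(1+C\alpha)R+C_\alpha\bar\Delta,
\]
and we choose $\alpha$ with $C\alpha\le\epsilon$.

\emph{Step 4: Removing the prior.} Identify a randomized selector with its vector of selection probabilities. The selectors then form a convex, weak$^*$ compact subset of $L^\infty(\nu^{\otimes n})^M$. For each $\theta$, the risk minus the claimed bound is an affine, weak$^*$ continuous function of the selector.

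For a finite set $\mathcal T\subset K^n$, the vectors of these differences form a compact convex subset of $\R^{\mathcal T}$. If this set missed $(-\infty,0]^{\mathcal T}$, a separating hyperplane would give a prior on $\mathcal T$ under which every selector violates the bound on average. This contradicts Step~3, or Step~2 in the case of the constant factor. So the closed sets of selectors that satisfy the bound at a given $\theta$ have the finite intersection property. By compactness, one selector satisfies the bound for all $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Apply Theorem~\ref{thm:select} to the $M=n^2$ estimators of Lemma~\ref{lem:path} and the pilot of Lemma~\ref{lem:pilot}, and set $\hat\tau:=\tau_{\hat m}(y)$. Under Condition~\ref{cond},
\[
\E_\theta L(\theta,f_{\hat\tau})\le(1+\epsilon)^2R^*(\theta)+C_\epsilon(\log n)^{9/2}\sqrt{1+R^*(\theta)}\le(1+4\epsilon)R^*(\theta)+C_\epsilon(\log n)^9.
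\]
Replace $\epsilon$ by $\epsilon/4$. The second part of Theorem~\ref{thm:select} gives the second claim in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:char}}

\begin{proof}
\emph{Step 1: Two priors with the same mixture.} Let $\mathcal N$ be the space of finite signed measures $\sigma$ on $K_0$ with $\int P_\theta\,\sigma(d\theta)=0$. By the M\"untz--Sz\'asz and Hahn--Banach theorems, some nonzero measure on $K_0$ annihilates $e^{s\theta}$ for all $s\in\Y$. Multiplying it by $e^{b(\theta)}$ shows that $\mathcal N\ne\{0\}$. Every $\sigma\in\mathcal N$ satisfies $\int d\sigma=\int b'\,d\sigma=0$, because these are the mass and the first moment of the mixture.

Suppose that $\mathcal N$ were closed under multiplication by $b'$. Then each of its elements would annihilate all polynomials in $b'$. These are dense in $C(K_0)$, since $b'$ is strictly increasing, so $\mathcal N$ would be trivial. Hence there is $\sigma\in\mathcal N$ with
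\[
\rho:=\int b'(\theta)P_\theta\,\sigma(d\theta)\ne0.
\]
We scale $\sigma$ so that its positive and negative parts $\sigma_\pm$ are probability measures.

The measure $|\rho|$ has a finite exponential moment, so the moments $\rho_j:=\int s^j\rho(ds)$ do not all vanish. Let $k$ be the first index with $\rho_k\ne0$. Then $k\ge1$, because $\rho_0=\int b'd\sigma=0$. A distribution whose characteristic function is the exponential of a polynomial is Gaussian or degenerate (Marcinkiewicz 1939). Since Condition~\ref{cond} fails, the analytic function $b$ is therefore not a polynomial. We fix an interior point $a$ of $K_0$ with $b^{(k+1)}(a)\ne0$. In the Bernoulli case, $\rho$ lives on $\{0,1\}$, so $k=1$ and every interior point qualifies.

\emph{Step 2: An expansion of the ridge fit.} Put $h:=1/(2\tau)$. By~\eqref{eq:kkt}, $\hat\eta_{\tau,i}=g_h(y_i)$, where
\[
g_h(s)=a+h\big(s-b'(g_h(s))\big),\qquad\partial_hg_h(s)=\frac{s-b'(g_h(s))}{1+hb''(g_h(s))}.
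\]
Thus $g_h(s)$ moves strictly away from $a$ as $h$ grows, unless $s=b'(a)$, in which case it stays at $a$. The clipped function $h\mapsto[g_h(s)]$ extends continuously to $[0,\infty]$ and is $C(1+|s|)$-Lipschitz. Write $\partial_h^+$ for the right derivative, and define
\[
F(h):=\int\partial_h^+[g_h(s)]\,\rho(ds).
\]
We claim that $F(h)\ne0$ for all small $h>0$.

By Lagrange's inversion formula, the Taylor coefficients of $g_h(s)$ at $h=0$ are
\[
c_j(s)=\frac1{j!}\,\partial_a^{j-1}\big(s-b'(a)\big)^j,\qquad j\ge1.
\]
We have $g_h(s)=\Gamma(h,hs)$, where $\Gamma(h,x)$ solves $\Gamma=a+x-hb'(\Gamma)$ and is analytic near the origin. So if $h(1+|s|)\le c$, then $g_h(s)$ is interior to $K$ and $|\partial_h^jg_h(s)|\le C(1+|s|)^j$ for $j\le k+2$. In this range, Taylor's theorem gives
\[
\Big|\partial_h^+[g_h(s)]-\sum_{j=1}^{k+1}jh^{j-1}c_j(s)\Big|\le Ch^{k+1}(1+|s|)^{k+2}.
\]
If $h(1+|s|)>c$, each term on the left separately satisfies this bound. Therefore
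\[
F(h)=\sum_{j=1}^{k+1}jh^{j-1}\int c_j\,d\rho+O(h^{k+1}).
\]
By the choice of $k$, we have $\int(s-x)^{k+1}\rho(ds)=\rho_{k+1}-(k+1)\rho_kx$ for all $x$. Hence $\int c_{k+1}\,d\rho=-\rho_kb^{(k+1)}(a)/k!\ne0$. The polynomial in the expansion of $F$ is nonzero, which proves the claim.

\emph{Step 3: The priors favor different tuning parameters.} For $w\in(0,1)$, let $\pi_\pm:=(1-w)\delta_a+w\sigma_\pm$, where $\delta_a$ is the point mass at $a$. With $Y\sim P_\theta$, define the continuous functions
\[
r_\pm(h):=\int\E_\theta L\big(\theta,[g_h(Y)]\big)\,\pi_\pm(d\theta),\qquad h\in[0,\infty].
\]
Since $\sigma\in\mathcal N$,
\begin{equation}\label{eq:diff}
r_+(h)-r_-(h)=\text{constant}-w\int[g_h(s)]\,\rho(ds).
\end{equation}
We show that $r_+$ and $r_-$ have no common minimizer if $w$ is small. As $w\to0$, both converge uniformly to $\E_aL(a,[g_h(Y)])$, which vanishes only at $h=0$. So all their minimizers tend to zero. Zero itself is not a common minimizer, because
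\[
\partial_h^+r_\pm(0)=-w\int\big(b'(\theta)-b'(a)\big)^2\sigma_\pm(d\theta)
\]
is negative for at least one sign.

The function $h\mapsto L(\theta,[g_h(s)])$ is differentiable except where $g_h(s)$ reaches an endpoint of $K$. There its left derivative is nonnegative and its right derivative is zero. By dominated convergence, the right derivative of $r_\pm$ never exceeds the left derivative. Both therefore vanish at a minimizer in $(0,\infty)$. At a common minimizer, \eqref{eq:diff} would then give $F(h)=0$, which contradicts Step~2 when $w$ is small. We fix such a $w$. By compactness,
\[
\kappa:=\min(r_++r_-)-\min r_+-\min r_->0.
\]

\emph{Step 4: Conclusion.} Draw $\theta_1,\dots,\theta_n$ independently from $\pi_+$, or independently from $\pi_-$. The law of $y$ is the same in both cases, and so is the law of $\hat h:=1/(2\hat\tau)$. The summands of the loss are bounded and continuous in $h\in[0,\infty]$. The uniform law of large numbers thus gives
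\[
\E_\pm L(\theta,f_{\hat\tau})=n\,\E r_\pm(\hat h)+o(n)
\]
uniformly over all rules. Also, $\E_\pm R^*(\theta)\le n\min r_\pm$. The two average excess risks therefore add up to at least $\kappa n-o(n)$, which proves the theorem.

In the corollary, statement~1 implies statement~2 by Theorem~\ref{thm:upper}. Since $R^*\le Cn$, letting $\epsilon\to0$ slowly shows that statement~2 implies statement~3. Statement~3 implies statement~1 by Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
Let $\tau<\tau'<\infty$. Adding the two optimality inequalities gives $\|\hat\beta_{\tau'}\|\le\|\hat\beta_\tau\|$. Hence, by~\eqref{eq:kkt},
\begin{equation}\label{eq:mono}
D(\hat\eta_{\tau'})-D(\hat\eta_\tau)=L(\hat\eta_\tau,\hat\eta_{\tau'})+2\tau\langle\hat\beta_\tau,\hat\beta_\tau-\hat\beta_{\tau'}\rangle\ge c\|f_\tau-f_{\tau'}\|^2.
\end{equation}
Here we used that for scalars, $L(u,v)=\int_u^v(v-x)b''(x)\,dx\ge L([u],[v])$.

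The quantity $d(\tau):=D(\eta^0)-D(\hat\eta_\tau)$ lies between $0$ and
\[
V:=\sum_i\sup_{\eta\in\Theta}\log\frac{p_\eta(y_i)}{p_{\eta^0_i}(y_i)}.
\]
Because likelihood ratios are monotone, $p_\eta(s)/p_{\theta_i}(s)$ is at most $1/P_{\theta_i}([s,\infty))$ if $\eta\ge\theta_i$ and at most $1/P_{\theta_i}((-\infty,s])$ otherwise. At $s=y_i$, the logarithm of each of these bounds is nonnegative and stochastically smaller than a standard exponential variable. Thus $\E_\theta V\le2n+L(\theta,\eta^0)\le Cn$, and $\PP_\theta(V\ge n^2)\le C/n$.

Enumerate the positive rationals. Let $\tau_m$ be the first one with $d(\tau)\in[m-1,m)$, and set $\tau_m:=\infty$ if there is none. If $V<n^2$, then~\eqref{eq:mono} and the continuity of the path show that every $f_\tau$ is within distance $C$ of some $f_{\tau_m}$. For this $m$,
\[
L(\theta,f_{\tau_m})\le L(\theta,f_\tau)+C\|f_\tau-\theta\|+C\le(1+\epsilon)L(\theta,f_\tau)+C/\epsilon.
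\]
The event $V\ge n^2$ contributes at most $C$ to the expectation, since the loss is at most $Cn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

\begin{proof}
\emph{Step 1: The pilot.} Fix an orthonormal eigenbasis of $XX^\top$, ordered by decreasing eigenvalue, and let $\Pi_d$ be the projection onto its first $d$ vectors. Let $e_i$ be the standard basis vectors. For $0\le d\le n$ and $E\subset\{1,\dots,n\}$, define
\[
\mathcal A(d,E):=\eta^0+\operatorname{range}(\Pi_d)+\operatorname{span}\{XX^\top e_i:i\in E\}.
\]
This affine space has dimension at most $k:=d+|E|$. The hyperplanes on which a coordinate equals an endpoint of $K$ cut it into at most $(2n+1)^k$ closed polyhedra, and clipping is affine on each. The image of each polyhedron has dimension at most $k$ and diameter at most $C\sqrt n$. So $[\mathcal A(d,E)]$ has a $1$-net in $K^n$ with at most $n^{Ck}$ points. At most $(n+1)^k$ pairs $(d,E)$ share the same $k$. The points $\eta$ of all these nets can therefore be given weights $x_\eta=C(k+1)\log n$ with $\sum_\eta e^{-x_\eta}\le1$.

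We use a minimum complexity estimator in the sense of Barron and Cover (1991). Set $\tilde y_i:=2y_i\one\{i\in B\}$, and let $t$ minimize
\[
\sum_ib(\eta_i)-\langle\tilde y,\eta\rangle+\lambda x_\eta
\]
over the nets. Up to terms free of $\eta$, this criterion is $L(\theta,\eta)-\langle\zeta,\eta-\theta\rangle+\lambda x_\eta$ with $\zeta:=\tilde y-\mu$. The $\zeta_i$ are independent and centered and have a uniformly bounded exponential moment. Thus $\E e^{a\zeta_i}\le e^{Ca^2}$ for $|a|\le c$. If $\lambda$ is a sufficiently large constant, \eqref{eq:max} gives $\E[\langle\zeta,t-\theta\rangle-\lambda x_t]\le\E L(\theta,t)/2$. Comparing the criterion at $t$ and at a fixed $\eta$ yields
\begin{equation}\label{eq:resolv}
Q(\theta)\le C\min_\eta\big\{\|\eta-\theta\|^2+x_\eta\big\}.
\end{equation}

\emph{Step 2: A small-ball bound.} For every matrix $A$ with operator norm at most one and every vector $v$, we claim that
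\begin{equation}\label{eq:small}
\PP_\theta\big(\|Ay+v\|^2\le c\|A\|_F^2\big)\le C\exp\big(-c\|A\|_F^2\big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Let $\nu_0$ be the normalized restriction of $\nu$ to a compact interval, chosen so that $\nu_0$ has positive variance. There is $\kappa\in(0,1)$ with $P_\vartheta\ge\kappa\nu_0$ for all $\vartheta\in K$. We can therefore generate $y$ as follows: put each index into a set $\mathcal C$ independently with probability $\kappa$, draw the coordinates in $\mathcal C$ from $\nu_0$, and draw the others from $(P_{\theta_i}-\kappa\nu_0)/(1-\kappa)$.

Since $\|Ae_i\|\le1$, Chernoff's bound gives $\sum_{i\in\mathcal C}\|Ae_i\|^2\ge\kappa\|A\|_F^2/2$ outside an event of probability at most $\exp(-\kappa\|A\|_F^2/8)$. Condition on such a set $\mathcal C$ and on the coordinates outside it. Then $U:=\|Ay+v\|$ is a convex $1$-Lipschitz function of independent variables in a fixed bounded interval, and $\E U^2\ge c\|A\|_F^2$. For such functions, Talagrand's inequality (Ledoux 2001, Corollary~4.10) states that $\PP(|U-\operatorname{med}U|\ge x)\le4e^{-cx^2}$. It follows that $\operatorname{med}U\ge c\|A\|_F-C$. A second application of the inequality gives~\eqref{eq:small}.

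\emph{Step 3: The ridge risk bounds the effective dimension.} Fix $\theta\in K_0^n$ and $\tau<\infty$, and write
\[
\hat L:=L(\theta,f_\tau),\quad R:=\E_\theta\hat L,\quad G:=\frac{XX^\top}{2\tau},\quad H:=G(I+G)^{-1},\quad T:=\tr H^2.
\]
With $u:=b'(\hat\eta_\tau)-\mu$, equation~\eqref{eq:kkt} gives
\begin{equation}\label{eq:fixed}
\hat\eta_\tau-\eta^0=G(y-\mu-u).
\end{equation}
Let $\hat E:=\{i:\hat\eta_{\tau,i}\notin K\}$. Because $K_0$ is interior to $K$,
\begin{equation}\label{eq:bad}
|\hat E|+\sum_{i\notin\hat E}\big(u_i^2+(\hat\eta_{\tau,i}-\theta_i)^2\big)\le C\hat L.
\end{equation}
We have no control over the coordinates in $\hat E$, so we project them out. Multiplying~\eqref{eq:fixed} by $I-H=(I+G)^{-1}$ gives
\[
v(y):=H(y-\mu)-(I-H)(\theta-\eta^0)=(I-H)(\hat\eta_\tau-\theta)+Hu.
\]
Let $\Pi^E$ be the projection onto the orthogonal complement of $\operatorname{span}\{e_i,He_i:i\in E\}$. Then $\|\Pi^{\hat E}v(y)\|^2\le C\hat L$ by~\eqref{eq:bad}. Set $\ell:=C(1+R)$ with $C$ large. By Markov's inequality, with probability at least $1/2$ there is a set $E$ with $|E|\le\ell$ and $\|\Pi^Ev(y)\|^2\le\ell$.

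For each fixed $E$ with $|E|\le\ell$, the vector $\Pi^Ev(y)$ is affine in $y$. Its matrix $\Pi^EH$ has operator norm at most one, and $\|\Pi^EH\|_F^2\ge T-2\ell$. Suppose that $T$ exceeded a sufficiently large multiple of $\ell\log n$. Then~\eqref{eq:small} and a union bound would limit the probability above to $C(n+1)^\ell e^{-cT/2}<1/2$, a contradiction. Hence
\begin{equation}\label{eq:T}
T\le C(1+R)\log n.
\end{equation}

\emph{Step 4: A good point in the nets.} Let $d$ be the number of eigenvalues of $G$ larger than one, and put $G_0:=(I-\Pi_d)G$. Then $d\le4T$ and $\tr G_0^2\le4T$, and $G_0$ has operator norm at most one. By Markov's inequality, there is a realization of $y$ with $\hat L\le3R$ and $\|G_0(y-\mu)\|^2\le CT$. Fix it, and split $u=u'+u''$ into its parts on and off $\hat E$. By~\eqref{eq:fixed},
\[
\hat\eta_\tau=\big\{\eta^0+\Pi_d(\hat\eta_\tau-\eta^0)-G_0u'\big\}+G_0(y-\mu-u'').
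\]
The term in braces belongs to $\mathcal A(d,\hat E)$. By~\eqref{eq:bad}, the last term has squared norm at most $C(T+R)$. Since clipping is a contraction, the net of $[\mathcal A(d,\hat E)]$ contains a point $\eta$ with
\[
\|\eta-\theta\|^2\le C(1+T+R),\qquad x_\eta\le C(1+T+R)\log n.
\]
Now~\eqref{eq:resolv} and~\eqref{eq:T} give $Q(\theta)\le C(1+R)(\log n)^2$. The pilot does not depend on $\tau$, and the infimum of $R$ over $\tau<\infty$ equals $R^*(\theta)$ by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:target}}

\begin{proof}
Fix $z_0\in Z$, and consider finite sums
\[
h(\theta)=\sum_ja_j(s_j-z_0)e^{\theta(s_j-z_0)},\qquad s_j\in\Y\setminus\{z_0\}.
\]
For part~1, a single term can be scaled so that $h>1$ on $K$. For part~2, apply the M\"untz--Sz\'asz theorem to the set $\Y\setminus\{z_0\}$ and the function $b''(\theta)e^{\theta z_0}$. This gives a sum with $|h-b''|<\alpha$ on $K$.

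Let $N_j$ be a small open interval around $s_j$, so that $0<\nu(N_j)<\infty$, and put $\psi(\cdot,z):=\sum_ja_j\one_{N_j}/\nu(N_j)$. As the $N_j$ shrink and $z\to z_0$, the resulting function $\partial_\theta\varphi(\cdot,z)$ converges to $h$ uniformly on $K$. So one choice of $\psi$ works for all $z$ in a neighborhood of $z_0$. Cover $Z$ by finitely many such neighborhoods, define $\psi$ piecewise in $z$, and let $J$ contain $Z$ and all the intervals $N_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decoy}}

\begin{proof}
Constants may depend on the target. We run the scheme of Section~\ref{sec:alg} with
\[
g_m(y):=\E[\Phi\mid y,W=m],\qquad\delta:=\frac{c_0\gamma}{r\sqrt{\log n}},\qquad\lambda:=\frac{C_0}{\gamma\delta},
\]
where $c_0$ is small and $C_0$ is large. We set $g_m:=0$ where it is undefined, so that $\|g_m\|_\infty\le C$ everywhere.

\emph{Step 1: The decoys hardly change the law of the data.} Given $\omega$, the $z_i$ are independent with densities $p_{\theta_i}(1+\delta u_i)$, where
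\[
u_i(s):=\one_J(s)\Big(\frac{P_{\theta_i}(J)\,p_{t_i}(s)}{P_{t_i}(J)\,p_{\theta_i}(s)}-1\Big),\qquad|u_i|\le C|\theta_i-t_i|,\qquad\int u_i\,dP_{\theta_i}=0.
\]
For small $c_0$, we have $\delta|u_i|\le1/2$. The log-likelihood ratio between the laws of $z$ and $y$, evaluated at $z$, is at most $\delta\sum_iu_i(z_i)$. The mean of this bound is $\delta^2\sum_i\int u_i^2\,dP_{\theta_i}\le C\delta^2r^2$. By Hoeffding's inequality, with probability at least $1-n^{-3}$ it is at most
\[
C\delta^2r^2+C\delta r\sqrt{\log n}\le\log(1+\gamma).
\]
Consequently, every bounded measurable $F\ge0$ satisfies
\begin{equation}\label{eq:change}
\E F(\omega,z)\le(1+\gamma)\,\E F(\omega,y)+n^{-3}\sup F.
\end{equation}

\emph{Step 2: The hidden responses are nearly unbiased for the target.} Given $\omega$, the pair $(y_i,z_i)$ has density $\delta p_{\theta_i}(s)\one_J(s)q_i(s')$ at $(s,s')$ on the event $i\in S$. Given $(\omega,z)$, the $\xi_i$ are independent, and Bayes' formula gives
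\[
\E[\xi_i\mid\omega,z]=\frac{\varphi(\theta_i,z_i)}{1+\delta u_i(z_i)},\qquad|\xi_i|\le\frac C\delta,\qquad\E[\xi_i^2\mid\omega,z]\le\frac C\delta.
\]
We can thus write $\xi=\Phi(\theta,z)+e+\zeta$, where $\zeta:=\xi-\E[\xi\mid\omega,z]$ and $\|e\|\le C\delta r\le\gamma$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ shows that $\E[\exp(a\zeta_i)\mid\omega,z]\le\exp(Ca^2/\delta)$ for $|a|\le c\delta$.

\emph{Step 3: Validation.} Put $v_m:=g_m(z)-\Phi(\theta,z)$ and $W':=w(\omega,z)$. Both are functions of $(\omega,z)$. By the definition of $\hat m$,
\[
\|v_{\hat m}\|^2-2\langle e+\zeta,v_{\hat m}\rangle+\lambda x_{\hat m}\le\|v_{W'}\|^2-2\langle e+\zeta,v_{W'}\rangle+\lambda x_{W'}.
\]
We have $\E\langle\zeta,v_{W'}\rangle=0$ and $2|\langle e,v\rangle|\le\gamma\|v\|^2+\gamma$ for every $v$. For large $C_0$, inequality~\eqref{eq:max}, applied conditionally to the vectors $2v_m$, gives
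\[
\E\big[2\langle\zeta,v_{\hat m}\rangle-\lambda x_{\hat m}\big]\le\gamma\,\E\|v_{\hat m}\|^2.
\]
Combining these facts and then using~\eqref{eq:change} twice, we obtain
\begin{align*}
(1-2\gamma)\E\|v_{\hat m}\|^2&\le(1+\gamma)\E\|v_{W'}\|^2+\lambda\E x_{W'}+2\gamma\\
&\le(1+\gamma)^2\mmse(\Phi\mid y,W)+2\lambda\big(\E x_W+\bar x/n^3\big)+C.
\end{align*}

\emph{Step 4: Return to the original data.} Estimate $\varphi(\theta_i,y_i)$ by $g_{\hat m,i}(z)$ if $i\notin S$ and by $\varphi(t_i,y_i)$ if $i\in S$. This estimator uses only $y$ and independent randomization, so its risk is at least $\mmse(\Phi\mid y)$. Since $z_i=y_i$ off $S$ and $\delta r\le1$,
\[
\mmse(\Phi\mid y)\le\E\|v_{\hat m}\|^2+C\delta\,\E\|\theta-t\|^2\le\E\|v_{\hat m}\|^2+C\,\E\|\theta-t\|.
\]
The lemma follows from Step~3, because $(1+\gamma)^2/(1-2\gamma)\le1+9\gamma$ and $\mmse(\Phi\mid y,W)\le\mmse(\Phi\mid y)$.
\end{proof}

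\subsection{Proof of Lemma~\ref{lem:advice}}

\begin{proof}
Constants may again depend on the target.

\emph{Step 1: A deterministic pilot.} Consider the general setting of Section~\ref{sec:alg} with a deterministic $t\in K^k$. Let $N$ be the smallest integer $j\ge0$ with $\|\theta-t\|\le2^j$. Then $N\le\ell$ for a deterministic integer $\ell$ with $2^\ell\le C\sqrt n$. Set
\[
\bar r:=1+\E\|\theta-t\|,\qquad\gamma:=\frac{\alpha}{9(\ell+1)},\qquad N_j:=\max\{N,j\},
\]
and note that $\E2^N\le2\bar r$. Since $N_\ell$ is constant and $N_0=N$,
\begin{align*}
\gain(\Phi)\le{}&\sum_{j=1}^\ell\big\{\mmse(\Phi\mid y,N_j)-\mmse(\Phi\mid y,N_{j-1})\big\}\\
&+\big\{\mmse(\Phi\mid y,N)-\mmse(\Phi\mid y,N,W)\big\}.
\end{align*}
Passing from $N_j$ to $N_{j-1}$ reveals nothing on $\{N>j\}$, and it reveals the bit $\one\{N=j\}$ on $\{N\le j\}$. The latter event is determined by $\omega$, so Lemma~\ref{lem:decoy} applies conditionally on it. We use $r=2^j$, this bit as the advice, and the weights $x_1=\log n$ and $x_0=-\log(1-1/n)\le2/n$. After multiplication by $\PP(N\le j)$, the lemma bounds the $j$th summand by
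\[
9\gamma\mmse(\Phi\mid y)+C\,\frac{2^j\sqrt{\log n}}{\gamma^2}\Big(\PP(N=j)\log n+\frac1n\Big)+C\bar r.
\]
For the last term, we apply the lemma conditionally on each event $\{N=j\}$, with $r=2^j$, advice $W$, and $x_m=\log M$. This gives the bound
\[
9\gamma\mmse(\Phi\mid y)+C\gamma^{-2}\sqrt{\log n}\,(\log M)\,\E2^N+C\bar r.
\]
Summing, and using $\sum_j2^j/n\le C$ and $\ell\le C\log n$, we find
\begin{equation}\label{eq:det}
\gain(\Phi)\le\alpha\mmse(\Phi\mid y)+C\alpha^{-2}(\log n)^{5/2}\log(nM)\,\bar r.
\end{equation}

\emph{Step 2: A general pilot.} Condition on $(B,y_B)$. The pilot is then deterministic, $\omega=\theta$ still has finitely many values, and the responses outside $B$ are independent given $\theta$ with their original laws. So~\eqref{eq:det} applies to the coordinates outside $B$.

Both $\gain(\Phi)$ and $\mmse(\Phi\mid y)$ are sums over coordinates. The conditional expectations in their definitions do not depend on $B$, and each coordinate lies outside $B$ with probability $1/2$, independently of $(\theta,y)$. Averaging~\eqref{eq:det} over $(B,y_B)$ therefore yields
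\[
\tfrac12\gain(\Phi)\le\tfrac\alpha2\mmse(\Phi\mid y)+C\alpha^{-2}(\log n)^{5/2}\log(nM)\big(1+\E\|\theta-t\|\big).
\]
Finally, $\E\|\theta-t\|\le\E\sqrt{Q(\theta)}$ by Jensen's inequality.
\end{proof}

\end{document}
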